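\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Mlo}{\underline{M}}
\newcommand{\Mhi}{\overline{M}}

\title{Sharp Memory Bounds for One-Pass Efficient Estimation\\ of Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an average treatment effect from a stream of $n$ observations by an algorithm that retains $M$ bits.
The inverse propensity score and the outcome regression are H\"older functions of orders $\alpha$ and $\beta$ in dimension $d$, with $\alpha+\beta>d/2$.
Efficient estimators are known in this range, but they store the sample or use series with at least $n^{d/(2\alpha+2\beta)}$ terms.
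We determine the minimax error as a function of $n$ and $M$, up to logarithmic factors.
As a corollary, the least memory that permits semiparametric efficiency is $n^{\vartheta+o(1)}$ bits, where
$\vartheta=[(d-2\alpha)_++(d-2\beta)_+]/(2\alpha+2\beta)$.
Polylogarithmic memory suffices if and only if $\min(\alpha,\beta)\ge d/2$.
The estimator is built from Polyak--Ruppert averages of linear recursions, and the lower bound holds for every randomized one-pass algorithm.
\end{abstract}

\section{Introduction}
The average treatment effect is a basic target of causal inference.
Let $X\in[0,1]^d$ be a covariate, $A\in\{0,1\}$ a treatment, and $Y$ an outcome.
Under unconfoundedness, the mean outcome under treatment is
\begin{equation}\label{eq:target}
 \psi=\E[\mu(X)],\qquad \mu(x)=\E[Y\mid X=x,A=1],
\end{equation}
and the average treatment effect is the difference of two such means.
Write $O=(X,A,AY)$ and $\omega(x)=1/P(A=1\mid X=x)$.
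An estimator from $n$ observations is \emph{efficient} if its error equals $n^{-1}\sum_k\varphi(O_k)+o_P(n^{-1/2})$, where
\begin{equation}\label{eq:if}
 \varphi(O)=\mu(X)+A\,\omega(X)\,(Y-\mu(X))-\psi
\end{equation}
is the efficient influence function \cite{rrz,hahn}.

The smoothness needed for efficiency is well understood.
If $\omega$ and $\mu$ are H\"older of orders $\alpha$ and $\beta$, then $\alpha+\beta>d/2$ is sufficient \cite{hoif,ehoif}, and the rate $n^{-1/2}$ is impossible when $\alpha+\beta<d/2$ \cite{robins09}.
This paper asks how much \emph{memory} is needed when each observation is seen once.
The target is a single number, but \eqref{eq:if} contains two unknown functions, and the known estimators keep polynomially long descriptions of them.
To our knowledge, it has not been shown that this can be avoided, nor that polynomial memory is ever necessary.

Our starting point is the analysis of linear two-time-scale stochastic approximation by Kong, Zeng, Doan, and Srikant \cite{kzds}.
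Building on \cite{mp}, they write the error of a Polyak--Ruppert (PR) average as a martingale average plus a telescoping remainder.
Second moments of the unaveraged iterates control the remainder and yield a finite-time central limit theorem (CLT).
We apply this decomposition to
\begin{equation}\label{eq:sa}
 \theta_{k+1}=\theta_k+\eta\,p(X_k)\bigl(U_k-A_k\,p(X_k)^T\theta_k\bigr),\qquad \theta_1=0,
\end{equation}
where $p$ is a vector of local polynomials.
The recursion tracks $\mu$ when $U_k=A_kY_k$, and $\omega$ when $U_k=1$.
The decomposition shows that a short run on a small region gives an average with the optimal order of variance, and linearity makes its bias exponentially small.
Such a fit can be used once and erased, and the errors of many fits cancel.

\noindent\textbf{Contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:upper} gives an $M$-bit estimator with a nonasymptotic Wasserstein-1 bound.
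It needs no smoothness of the covariate density.
\item Theorem~\ref{thm:lower} shows that no randomized one-pass algorithm has a smaller worst-case error, apart from logarithmic factors.
The main difficulty is the case $\alpha\ne\beta$, in which one nuisance perturbation may be easy to learn while the other is not.
\item Corollary~\ref{cor:threshold} identifies the memory exponent of efficiency,
\begin{equation}\label{eq:theta}
 \vartheta=\frac{(d-2\alpha)_++(d-2\beta)_+}{2(\alpha+\beta)} .
\end{equation}
For every $\alpha+\beta>d/2$, it is strictly below the exponent $d/(2\alpha+2\beta)$ of series methods.
\end{enumerate}

\section{Related Work}
Table~\ref{tab:compare} places the results next to earlier guarantees. We write $s=(\alpha+\beta)/d$.

\begin{table}[ht]
\centering
\caption{Storage used for efficient estimation. A series with $J$ terms leaves a worst-case bias of order $J^{-s}$, which accounts for the first two rows.}
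\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference} & \textbf{Smoothness} & \textbf{Storage} & \textbf{Result}\\ \midrule
\cite{dml}, with series fits & $\frac{\alpha}{2\alpha+d}+\frac{\beta}{2\beta+d}>\frac12$ & $\gg n^{1/(2s)}$ series terms & Efficient\\[2pt]
\cite{ehoif} & $s>1/2$ & $\gg n^{1/(2s)}$ series terms & Efficient\\ \midrule
\textbf{Theorem~\ref{thm:upper}} & $s>1/2$ & $n^{\vartheta}\log^5n$ bits & Efficient in one pass\\
\textbf{Theorem~\ref{thm:lower}} & $s>1/2$, $\vartheta>0$ & $o(n^{\vartheta}/\log^2n)$ bits & Rate $n^{-1/2}$ impossible\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Efficient Estimation and Averaging}
Higher-order influence functions attain efficiency for $s>1/2$ \cite{hoif}, and their empirical versions do so without smoothness of the covariate density \cite{ehoif}.
Later work addresses numerical stability \cite{liuli} and more general treatment models \cite{zlz}; see \cite{kennedy} for a review.
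We use the projection identities of this literature.
We also fit the two nuisance functions on separate samples, as in \cite{nr}.
Online efficient estimators that update a stored nuisance fit appear in \cite{vdll}.

PR averaging is analyzed in \cite{pj}, and its constant-step version for least squares in \cite{bm}.
Gaussian approximations have been extended and sharpened since \cite{kzds}, for example in \cite{ks,bmns}.
These results concern an iterate that is held in memory in full.
Our allocation of effort among resolutions follows the multilevel Monte Carlo principle \cite{giles}.

\subsection{Inference with Limited Memory}
Estimating a whole regression function at its minimax rate requires polynomial memory, and one-pass methods with nearly minimal memory are known \cite{zs,ql}.
Those lower bounds do not apply to a scalar target.
The closest lower bounds concern collision probabilities \cite{cmvw} and uniformity testing \cite{dgkr} in streams of discrete samples.
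They do not treat two perturbations of different sizes whose product is the quantity of interest.

Two-party bounds for estimating a correlation \cite{hlps} have a related form.
However, splitting our stream between two parties gives no lower bound, since either party can estimate $\psi$ alone at rate $n^{-1/2}$.
Our proof uses the memory constraint at all dyadic time scales.
It borrows the perturbations of \cite{robins09} and a trace bound for quantized scores of the kind in \cite{bho}.

\section{Model and Preliminaries}
The observations $O_1,\dots,O_n$ are i.i.d.\ with law $P$. Fix $\alpha,\beta>0$ and put
\[
 a=\min(\alpha,\beta)/d,\qquad b=\max(\alpha,\beta)/d,\qquad s=a+b .
\]

\subsection{Technical Assumptions}
Fix $c_0\in(0,1/3]$ and $R\ge3$.
The H\"older ball $C^\alpha(R)$ consists of the functions whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $R$, and whose highest such derivatives are H\"older of exponent $\alpha-\lceil\alpha\rceil+1$ with constant $R$.

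\begin{assumption}[Distribution]\label{as:model}
We have $s>1/2$. The density of $X$ takes values in $[c_0,1/c_0]$, and $|Y|\le1$.
Moreover, $\omega\le1/c_0$, $\omega\in C^\alpha(R)$, and $\mu\in C^\beta(R)$.
\end{assumption}

Let $\mathcal P$ be the set of such laws.

\begin{assumption}[Memory]\label{as:memory}
An $M$-bit estimator has states $S_k\in\{0,1\}^M$, with $S_0$ fixed and $S_k=F_k(S_{k-1},O_k)$.
Its output is a function of $S_n$.
The update and output maps are arbitrary measurable maps, and may depend on a random seed independent of the data.
\end{assumption}

The lower bound therefore allows unlimited computation and a free, persistent seed.
Our estimator uses only fresh random bits, and its memory count includes its counters and its numerical precision.

We state the results for $\psi$.
They carry over to the average treatment effect when both treatment arms satisfy Assumption~\ref{as:model}.
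For the upper bound, run the estimator on each arm with half of the memory.
For the lower bound, set the control outcome to zero in our construction.

Constants $c,C$, and those hidden in $\lesssim$, depend only on $(d,\alpha,\beta,c_0,R)$.
All statements are for $n$ larger than such a constant.
We write $\|Z\|_q=(\E|Z|^q)^{1/q}$ for a scalar random variable, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Multilevel Decomposition}
At level $\ell$, divide $[0,1]^d$ into $J_\ell=2^{d\ell}$ dyadic cubes.
Let $V_\ell$ be the space of functions that are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each cube.
For a cube $D$, let $p_D$ list a basis of these polynomials that is orthonormal under the uniform probability on $D$, extended by zero outside $D$.
Then $\|p_D(x)\|^2\le\Lambda$ for a constant $\Lambda\ge1$.

Let $\mu_\ell$ and $\omega_\ell$ be the projections of $\mu$ and $\omega$ on $V_\ell$ for the inner product $\langle f,g\rangle_A=\E[Af(X)g(X)]$.
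Put $\psi_\ell=\E[\mu_\ell(X)]$.
Since $\E[f(X)]=\langle\omega,f\rangle_A$ and the spaces are nested,
\begin{equation}\label{eq:levels}
 \psi-\psi_\ell=\langle\omega-\omega_\ell,\mu-\mu_\ell\rangle_A,\qquad
 \Delta_\ell:=\psi_{\ell+1}-\psi_\ell=\langle\omega_{\ell+1}-\omega_\ell,\mu_{\ell+1}-\mu_\ell\rangle_A .
\end{equation}
The increment $\Delta_\ell$ is a sum over cubes, and each term depends only on the restriction of $P$ to that cube.

\section{Main Results}
We first describe the local fits, then the estimator and its error, and finally the lower bound.

A \emph{tracker} on a cube $D$ with parameter $t$ runs \eqref{eq:sa} with $p=p_D$ and $\eta=1/(2\Lambda)$ on $2t$ observations that fall in $D$.
It returns the polynomial $p_D^T\bar\theta$, where $\bar\theta=t^{-1}\sum_{k=t+1}^{2t}\theta_k$.
It stores a constant number of real variables.

\begin{lemma}\label{lem:tracker}
Let $P\in\mathcal P$, and let $D$ be a cube of level $\ell$.
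Suppose that a tracker with $U=AY$ receives i.i.d.\ observations from $P(\cdot\mid X\in D)$.
Its output $\hat\mu_D$ satisfies
\[
 \E\sup_D|\hat\mu_D-\mu_\ell|^2\lesssim 1/t,\qquad \sup_D|\E\hat\mu_D-\mu_\ell|\lesssim e^{-ct}.
\]
For $U=1$, the same bounds hold with $\omega_\ell$ in place of $\mu_\ell$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:tracker}. \end{proof}

\noindent\textbf{The estimator.}
Let $M\ge\log^4n$ and $\Mlo=M/\log^4n$.
Let $m$ be the largest power of two not exceeding $cM/\log^2n$, for a small constant $c$.
The coarse level $\ell_\circ$ is the first level with $J_{\ell_\circ}\ge\log^2n$.
The finest level $L$ is the last level with
\begin{equation}\label{eq:top}
 J_L\le\min\bigl\{(n\Mlo)^{1/(1+2b)},\ (n^2\Mlo)^{1/(2+2s)},\ n^{2/(1+2s)}\bigr\}.
\end{equation}
The following computations run in parallel on the same stream.

\emph{Coarse term.}
Run \eqref{eq:sa} with $U=AY$ and $\eta=n^{-1/2}$, where $p$ stacks the vectors $p_D$ of level $\ell_\circ$.
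Let $\hat\psi_\circ$ be the average of $p(X_k)^T\theta_k$ over $n_0<k\le n$, where $n_0=\lceil n^{2/3}\rceil$.

\emph{Corrections.}
For each $\ell_\circ\le\ell<L$, set
\[
 m_\ell=\min(m,J_\ell),\qquad
 t_\ell=\Bigl\lfloor\min\Bigl(J_\ell^{s},\frac{n}{3C_1J_\ell}\Bigr)\Bigr\rfloor,\qquad
 T_\ell=C_1t_\ell J_\ell,\qquad C_1=\lceil2^{d+2}/c_0\rceil .
\]
Divide the cubes of level $\ell$ into $m_\ell$ fixed groups of equal size.
Divide the stream into $\lfloor n/(3T_\ell)\rfloor$ rounds, each with three stages of length $T_\ell$.
At the start of a round, choose one cube from each group, uniformly and independently.
\begin{enumerate}
\item In the first stage, run trackers with $U=AY$ and parameter $t_\ell$ on each chosen cube $D$ and on its $2^d$ children.
Each uses the first $2t_\ell$ observations in its cube, and returns zero if there are too few.
Let $f_D$ be the sum of the children's outputs minus the output on $D$.
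\item In the second stage, do the same with $U=1$ to obtain $f'_D$.
\item In the third stage, compute
\[
 Z=\frac{J_\ell}{m_\ell T_\ell}\sum_{k\text{ in the stage}}A_k\sum_{D\text{ chosen}}f_D(X_k)f'_D(X_k).
\]
Add $Z$ to a running total and erase the fits.
\end{enumerate}
Let $\hat\Delta_\ell$ be the mean of $Z$ over the rounds. The estimator is
$\hat\psi=\hat\psi_\circ+\sum_{\ell=\ell_\circ}^{L-1}\hat\Delta_\ell$.

The cost of limited memory is measured by
\begin{equation}\label{eq:rho}
 \rho(n,M)=(nM)^{-s/(1+2b)}+(n^2M)^{-s/(2+2s)} .
\end{equation}
Let $\sigma^2=\E[\varphi(O)^2]$, and let $\mathcal W_1$ denote the Wasserstein-1 distance.

\begin{theorem}\label{thm:upper}
Let $M\ge\log^4n$. With each stored number rounded to $O(\log n)$ bits, $\hat\psi$ is an $M$-bit estimator.
Uniformly over $P\in\mathcal P$,
\[
 \Bigl\|\sqrt n(\hat\psi-\psi)-\frac1{\sqrt n}\sum_{k=1}^n\varphi(O_k)\Bigr\|_2\lesssim\varepsilon_n,
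 \qquad
 \mathcal W_1\bigl(\sqrt n(\hat\psi-\psi),\mathcal N(0,\sigma^2)\bigr)\lesssim\varepsilon_n,
\]
where $\varepsilon_n=(\log n)^{-2a}+\Mlo^{-1/2}+\sqrt n\,\rho(n,\Mlo)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\noindent\textbf{Technical Insights of Theorem~\ref{thm:upper}.}
At a level with $J$ cubes, the algorithm watches a fraction $m/J$ of the covariate space.
Short rounds give noisy fits, while long rounds visit few cubes.
Our choice of $t_\ell$ balances the two effects and gives a variance of order $(J^{1-2a}+J^2/n)/(nm)$.
Comparing its two parts with the squared bias $J^{-2s}$ produces the two terms in \eqref{eq:rho}.

As in \cite{kzds}, the test functions $\pm|x|$ turn the Wasserstein bound into a two-sided bound on the expected error.

\begin{corollary}\label{cor:error}
Under the conditions of Theorem~\ref{thm:upper},
$\bigl|\sqrt n\,\E|\hat\psi-\psi|-\sigma\sqrt{2/\pi}\bigr|\lesssim\varepsilon_n$.
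\end{corollary}

\subsection{Optimality of the Memory Requirement}

\begin{theorem}\label{thm:lower}
Let $M\ge\log n$. Every $M$-bit estimator $\tilde\psi$ satisfies
\[
 \sup_{P\in\mathcal P}P\Bigl(|\tilde\psi-\psi|\ge c\bigl(n^{-1/2}+\rho(n,M\log^2n)\bigr)\Bigr)\ge\frac13 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

For $M\ge\log^4n$, the two theorems give
\[
 n^{-1/2}+\rho(n,M\log^2n)\ \lesssim\ \inf_{M\text{-bit }\tilde\psi}\ \sup_{P\in\mathcal P}\E|\tilde\psi-\psi|\ \lesssim\ n^{-1/2}+\rho(n,M/\log^4n).
\]

\begin{corollary}\label{cor:threshold}
Let $\vartheta$ be given by \eqref{eq:theta}.
If $M/(n^\vartheta\log^4n)\to\infty$, then $\hat\psi$ is efficient, uniformly over $\mathcal P$.
If $\vartheta>0$ and $M=o(n^\vartheta/\log^2n)$, then no $M$-bit estimator has error $O_P(n^{-1/2})$ uniformly over $\mathcal P$.
\end{corollary}
\begin{proof}
Put $\vartheta_1=(1-2a)/(2s)$ and $\vartheta_2=(1-s)/s$. Then $\vartheta=\max(0,\vartheta_1,\vartheta_2)$, and
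\[
 \sqrt n\,\rho(n,M)=(n^{\vartheta_1}/M)^{s/(1+2b)}+(n^{\vartheta_2}/M)^{s/(2+2s)} .
\]
Apply the two theorems. For the second claim, first increase $M$ to $\lceil\log n\rceil$ if necessary.
\end{proof}

For example, when $\alpha=\beta=0.4d$, the exponent falls from $5/8$ for series methods to $1/4$.
When $\alpha=\beta=d/2$, it falls from $1/2$ to zero.
H\"older balls are Donsker classes when their order exceeds $d/2$, a property that efficiency does not require.
Corollary~\ref{cor:threshold} shows that the same boundary governs memory.
If either order is below $d/2$, polynomial memory is necessary however large the other fixed order is.

\section{Proof Sketches for Theorems~\ref{thm:upper} and~\ref{thm:lower}}
\textbf{Theorem~\ref{thm:upper}:}
The coarse term is a linear two-time-scale scheme, with $\theta_k$ as the fast variable and a running mean as the slow variable.
The noise $V_k-A_{sf}A_{ff}^{-1}W_k$ that drives the slow average in \cite{kzds} becomes \eqref{eq:if}, with $\mu$ and $\omega$ replaced by their coarse projections.
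Thus $\hat\psi_\circ$ already has the efficient fluctuation, but is centered at $\psi_{\ell_\circ}$.
The corrections move its center to $\psi_L$.
Lemma~\ref{lem:tracker} makes each round almost unbiased for $\Delta_\ell$, so only its variance matters.

\textbf{Theorem~\ref{thm:lower}:}
We perturb $\omega$ and $\mu$ on $J$ cubes with the same random signs $\lambda$, so that $\psi$ is proportional to the product of the two amplitudes.
We then differentiate the acceptance probability of a test in the smaller amplitude.
Over a suitably short time block, the data in each cube can be generated as pure noise with probability $1/2$.
The derivative can be expressed through these pure-noise cubes alone, and has two parts.

The first part consists of interactions between observations at different times.
Each interaction passes through an $M$-bit state, which bounds its contribution on every dyadic time scale.
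The second part is linear in $\lambda$.
The transition rule of the block does not depend on the signs of its pure-noise cubes, so a union bound over the entering states controls this part.

\section{Conclusion}
We determined, up to logarithmic factors, the trade-off between memory and accuracy for one-pass estimation of an average treatment effect when $\alpha+\beta>d/2$.
Averaged linear recursions attain it by discarding their fine-scale nuisance fits after one use.

Several questions remain.
Our necessary and sufficient memory sizes differ by a factor of order $\log^6n$, and the estimator uses the values of $\alpha$ and $\beta$.
We have not treated multiple passes or the range $\alpha+\beta\le d/2$.

\appendices
\section{Auxiliary Results}
On a cube of level $\ell$, a Taylor polynomial $g$ approximates $\mu$ uniformly within $CJ_\ell^{-\beta/d}$.
The function $\mu_\ell-g$ is the projection of $\mu-g$ on that cube.
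The weight defining $\langle\cdot,\cdot\rangle_A$ lies in $[c_0^2,1/c_0]$, so $\mu_\ell-g$ obeys a bound of the same order in the $L^2$ norm of the uniform probability on the cube.
Its supremum is at most $\sqrt\Lambda$ times that norm.
The same argument applies to $\omega$. With \eqref{eq:levels}, we obtain
\begin{equation}\label{eq:approx}
 \sup|\mu-\mu_\ell|\lesssim J_\ell^{-\beta/d},\qquad
 \sup|\omega-\omega_\ell|\lesssim J_\ell^{-\alpha/d},\qquad
 |\psi-\psi_\ell|\lesssim J_\ell^{-s}.
\end{equation}

\begin{lemma}\label{lem:moments}
Run \eqref{eq:sa} on i.i.d.\ data, with $\|p\|^2\le\Lambda$ and $\eta\le1/(2\Lambda)$.
Suppose that $H=\E[App^T]\succeq\nu I$ with $\nu>0$.
Let $\theta^*=H^{-1}\E[Up]$, and suppose that $|U-Ap^T\theta^*|\le\bar r$.
Then $e_k=\theta_k-\theta^*$ satisfies
\[
 \|\E e_k\|\le(1-\eta\nu)^{k-1}\|\theta^*\|,\qquad
 \E\|e_k\|^2\le(1-\eta\nu)^{k-1}\|\theta^*\|^2+2\Lambda\bar r^2\eta/\nu .
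\]
\end{lemma}
\begin{proof}
Since $\E[p(U-Ap^T\theta^*)]=0$, we have $\E e_{k+1}=(I-\eta H)\E e_k$. Also $\eta H\preceq I$, which gives the first bound.
For the second, expand the square:
\begin{align*}
 \E[\|e_{k+1}\|^2\mid e_k]
 &\le\|e_k\|^2-2\eta\,e_k^THe_k+2\eta^2\Lambda(\bar r^2+e_k^THe_k)\\
 &\le(1-\eta\nu)\|e_k\|^2+2\eta^2\Lambda\bar r^2 .
\end{align*}
Now iterate.
\end{proof}

\section{Mean Square Analysis of the Trackers}\label{app:tracker}
We prove Lemma~\ref{lem:tracker}.
Under $P(\cdot\mid X\in D)$, we have $H\succeq c_0^3I$.
The equation $H\theta^*=\E[Up_D\mid X\in D]$ is the normal equation for $\mu_\ell$ on $D$ if $U=AY$, and for $\omega_\ell$ if $U=1$.
By \eqref{eq:approx}, $\|\theta^*\|$ and $\bar r$ are bounded by constants.
Lemma~\ref{lem:moments} gives $\|\E\bar\theta-\theta^*\|\lesssim e^{-ct}$ and $\E\|e_k\|^2\lesssim1$.

Write $e_{k+1}=e_k-\eta He_k+\eta N_k$.
The $N_k$ are martingale differences with $\E\|N_k\|^2\lesssim1$.
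Averaging gives the PR decomposition
\[
 H(\bar\theta-\theta^*)=\frac1t\sum_{k=t+1}^{2t}N_k+\frac{e_{t+1}-e_{2t+1}}{\eta t}.
\]
Hence $\E\|\bar\theta-\theta^*\|^2\lesssim1/t$.
The bound $\|p_D\|^2\le\Lambda$ converts both estimates into uniform ones on $D$. \qed

\section{Nonasymptotic CLT for the Estimator}\label{app:upper}
We prove Theorem~\ref{thm:upper}. Steps 1--3 use exact arithmetic, and Step 4 accounts for rounding.

\textbf{Step 1: The coarse term.}
Use the subscript $\circ$ for level $\ell_\circ$.
Let $\theta^*$ and $w$ be the coefficient vectors of $\mu_\circ$ and $\omega_\circ$. Then
\[
 \|\theta^*\|^2+\|w\|^2\lesssim J_\circ,\qquad
 (c/J_\circ)I\preceq H\preceq\E[pp^T]\preceq(C/J_\circ)I .
\]
Since $\eta n_0/J_\circ\gtrsim n^{1/6}/\log^2n$, Lemma~\ref{lem:moments} gives $\E\|e_k\|^2\lesssim\eta J_\circ$ for $k>n_0$.

Define $\varphi_\circ$ by \eqref{eq:if} with $(\mu_\circ,\omega_\circ,\psi_\circ)$ in place of $(\mu,\omega,\psi)$.
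It has mean zero, and $\|\varphi_\circ-\varphi\|_2\lesssim J_\circ^{-a}$ by \eqref{eq:approx}.
Multiplying \eqref{eq:sa} by $w^T/\eta$ and rearranging gives
\[
 p(X_k)^T\theta_k-\psi_\circ
 =\varphi_\circ(O_k)+\bigl(1-A_k\omega_\circ(X_k)\bigr)p(X_k)^Te_k+\frac{w^T(e_k-e_{k+1})}{\eta}.
\]
The middle term is a martingale difference, because $\E[(1-A\omega_\circ)p]=0$.
Its second moment is $O(\eta)$ for $k>n_0$. The last term telescopes. Therefore
\begin{equation}\label{eq:coarse}
 \Bigl\|\hat\psi_\circ-\psi_\circ-\frac1n\sum_{k=1}^n\varphi(O_k)\Bigr\|_2
 \lesssim\sqrt{\frac\eta n}+\frac{J_\circ}{n\sqrt\eta}+\frac{J_\circ^{-a}}{\sqrt n}+\frac{\sqrt{n_0}}n
 \lesssim\frac{(\log n)^{-2a}}{\sqrt n}.
\end{equation}
The term $\sqrt{n_0}/n$ accounts for the first $n_0$ observations.

\textbf{Step 2: One correction.}
Fix $\ell$, and write $J,t,T$ for $J_\ell,t_\ell,T_\ell$.
We have $\log^2n\le J\le n^{2/(1+2s)}$ and $s>1/2$, so $t\gtrsim(\log n)^{2s}$.
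Thus $e^{-ct}$ is smaller than every fixed power of $1/n$.

Each child cube receives at least $4t$ observations per stage in expectation.
It receives fewer than $2t$ with probability at most $e^{-t/2}$.
Consider an ideal algorithm in which each tracking stage is continued by its own independent infinite sample, so that every tracker finishes.
By a union bound, it agrees with the real algorithm outside an event of probability $n^{O(1)}e^{-t/2}$.
Both outputs are bounded by $n^{O(1)}$, as shown in Step 4.
They therefore differ by at most $n^{-2}$ in $L^2$, and we may analyze the ideal algorithm.

In an infinite i.i.d.\ sample, the subsequences that fall in disjoint cubes are independent, and each is i.i.d.\ from the conditional law.
Hence the triples $(D,f_D,f'_D)$ of different groups are independent.
Given $D$, the functions $f_D$ and $f'_D$ are independent, since they use different stages.
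Lemma~\ref{lem:tracker} and \eqref{eq:approx} give
\[
 \E\bigl[\sup|f_Df'_D|^2\bigm| D\bigr]\lesssim v:=(J^{-2a}+1/t)(J^{-2b}+1/t).
\]
On $D$, their conditional means are within $Ce^{-ct}$ of $\mu_{\ell+1}-\mu_\ell$ and $\omega_{\ell+1}-\omega_\ell$.
Each cube is chosen with probability $m_\ell/J$, so \eqref{eq:levels} gives $|\E Z-\Delta_\ell|\lesssim e^{-ct}$.

Given the chosen cubes and the fits, the mean of $Z$ is $(J/m_\ell)\sum_D\langle f_D,f'_D\rangle_A$.
This is a sum of $m_\ell$ independent terms, each with second moment $O(v/m_\ell^2)$.
The conditional variance of $Z$ has expectation at most
\[
 C\Bigl(\frac J{m_\ell}\Bigr)^2\frac1T\,\frac{m_\ell v}{J}\lesssim\frac v{m_\ell}.
\]
Thus $\operatorname{Var}Z\lesssim v/m_\ell$.
There are at least $n/(6T)$ independent rounds, and so
\begin{equation}\label{eq:var}
 \operatorname{Var}\hat\Delta_\ell\lesssim\frac J{nm_\ell}\Bigl(tJ^{-2s}+J^{-2a}+\frac1t\Bigr)
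 \lesssim\frac{J^{1-2a}+J^2/n}{nm_\ell}.
\end{equation}
The last inequality uses $t\le J^s$, $1/t\lesssim J^{-s}+J/n$, and $s\ge2a$.

\textbf{Step 3: Summing the levels.}
Use $1/m_\ell\le1/m+1/J_\ell$ in \eqref{eq:var}, and apply the triangle inequality over the $O(\log n)$ levels:
\[
 \Bigl\|\sum_\ell(\hat\Delta_\ell-\Delta_\ell)\Bigr\|_2
 \lesssim\frac{(1+J_L^{1/2-a})\log n}{\sqrt{nm}}+\frac{J_L}{n\sqrt m}+\frac{J_\circ^{-a}}{\sqrt n}+\frac{\sqrt{J_L}}n .
\]
Here $m\gtrsim\Mlo\log^2n$.
The three constraints in \eqref{eq:top} say that
\[
 J_L^{1/2-a}/\sqrt{n\Mlo},\qquad J_L/(n\sqrt{\Mlo}),\qquad \sqrt{J_L}/n
\]
are each at most $J_L^{-s}$.
The remaining bias $|\psi-\psi_L|$ is also $O(J_L^{-s})$.
By maximality of $L$,
\[
 J_L^{-s}\lesssim\rho(n,\Mlo)+n^{-2s/(1+2s)},
\]
and the last term is polynomially smaller than $n^{-1/2}$.
Together with \eqref{eq:coarse}, this proves the $L^2$ bound.

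The mean CLT \cite{goldstein} states that, for $\sigma>0$,
\[
 \mathcal W_1\Bigl(n^{-1/2}\sum_k\varphi(O_k),\mathcal N(0,\sigma^2)\Bigr)\le\frac{\E|\varphi|^3}{\sigma^2\sqrt n}.
\]
The right side is $O(n^{-1/2})$ because $\varphi$ is bounded, and the distance is zero if $\sigma=0$.
The Wasserstein bound follows from the triangle inequality.

\textbf{Step 4: Precision and memory.}
Each update \eqref{eq:sa} is affine.
Its linear part has norm at most one, and so does its constant part.
The iterates are therefore bounded by $n$, and their rounding errors grow at most linearly in the number of updates.
Every other stored quantity is an index, a counter, or is formed from the iterates by a fixed number of operations.
Each operation is a product or a sum of at most $n$ terms, with coefficients bounded by $n^{O(1)}$.
Thus all stored numbers are bounded by $n^{O(1)}$.
Rounding them to multiples of $n^{-C}$, for a large $C$, changes $\hat\psi$ by at most $n^{-2}$.

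The coarse term stores $O(\log^2n)$ numbers, and each level stores $O(m)$ numbers.
The total is $O(\log^3n+m\log^2n)$ bits.
This is at most $M$ if the constant in the definition of $m$ is small. \qed

\section{Lower Bounds}\label{app:lower}
We prove Theorem~\ref{thm:lower}.
The bound $cn^{-1/2}$ follows from Le Cam's two-point method, with $\omega\equiv2$, $Y\in\{\pm1\}$, and $\mu\equiv\pm c/\sqrt n$.
It remains to prove the bound $c\rho(n,\Mhi)$, where $\Mhi=M\log^2n$.
Memory enters through the following lemma.

\begin{lemma}\label{lem:chain}
Let $\mathcal D_1,\dots,\mathcal D_r$ be independent.
Let $S_0$ be fixed, and let $S_j=F_j(S_{j-1},\mathcal D_j)$ take values in a set of at most $2^{M'}$ states, where $M'\ge1$.
Let $\zeta_j\in\mathbb R^J$ be a function of $\mathcal D_j$ with independent centered coordinates.
Suppose that $\|\zeta_{j,i}\|_2^2\le v_j$ and $\|\zeta_{j,i}\|_q^2\le w_j$, where $q\ge2+\log J$.
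Put $\bar\zeta_j=\E[\zeta_j\mid S_0,\dots,S_r]$.

Given $S_0,\dots,S_r$, the $\mathcal D_j$ are independent.
The vector $\bar\zeta_j$ is a function of $(S_{j-1},S_j)$.
Given $S_0,\dots,S_{j-1}$, it has mean zero and covariance $\Sigma_j(S_{j-1})$, where
\[
 \Sigma_j(x)=\operatorname{Cov}\bigl(\E[\zeta_j\mid F_j(x,\mathcal D_j)]\bigr).
\]
For every state $x$, we have $\Sigma_j(x)\preceq v_jI$ and $\Tr\Sigma_j(x)\le Cw_jM'$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
The event that the states equal $x_0,\dots,x_r$ is the intersection of the events $\{F_j(x_{j-1},\mathcal D_j)=x_j\}$.
Each involves only one $\mathcal D_j$.
This gives the conditional independence and the form of $\bar\zeta_j$.
The conditional mean and covariance follow because $\mathcal D_j$ is independent of $S_0,\dots,S_{j-1}$.
Jensen's inequality gives $\Sigma_j(x)\preceq\operatorname{Cov}(\zeta_j)\preceq v_jI$.

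For the trace, drop the index $j$ and put $S=F(x,\mathcal D)$.
Let $\zeta'_i$ be the centered version of $\zeta_i\mathbf 1\{|\zeta_i|\le e\sqrt w\}$.
Then $\E\|\zeta-\zeta'\|^2\le Jwe^{2-q}\le w$.
For any vector $u$, Jensen's inequality and Hoeffding's lemma give
\[
 \Pr(S=y)\exp\bigl(u^T\E[\zeta'\mid S=y]\bigr)\le\E e^{u^T\zeta'}\le\exp(e^2w\|u\|^2/2).
\]
Optimizing over $u$ yields $\|\E[\zeta'\mid S=y]\|^2\le2e^2w\log(1/\Pr(S=y))$.
Average over $y$, and use that the entropy of $S$ is at most $M'\log2$.
\end{proof}

\textbf{Step 1: The alternatives.}
Put
\[
 J_*=\min\bigl\{(n\Mhi)^{1/(1+2b)},(n^2\Mhi)^{1/(2+2s)}\bigr\},
\]
so that $J_*^{-s}\ge\rho(n,\Mhi)/2$.
We may assume $J_*\le n^{1/(2s)}$, since otherwise the parametric bound suffices.
Let $J$ be the least $d$th power of an integer with $J\ge J_*$. Then
\begin{equation}\label{eq:range}
 n^c\le J\le n^{1-c}.
\end{equation}
Divide $[0,1]^d$ into $J$ equal cubes.
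Fix a nonzero smooth function $g$, supported inside the unit cube, with $|g|\le1$ and odd under $x_1\mapsto1-x_1$.
Let $g_i$ be its copy on cube $i$, with the same height.
For $\lambda\in\{\pm1\}^J$, put $g_\lambda=\sum_i\lambda_ig_i$.

Under the reference law $Q$, let $X$ be uniform, $A$ a fair bit, and $Y$ a fair sign, all independent.
Consider the law with density
\[
 1+g_\lambda(X)\bigl(u(1-A)+vAY\bigr)
\]
relative to $Q$. Its covariate density is $1+ug_\lambda/2$, and
\[
 \omega=2+ug_\lambda,\qquad\mu=vg_\lambda,\qquad\psi=\frac{uv}2\int g^2 .
\]
It belongs to $\mathcal P$ when $0\le u\le c_1J^{-\alpha/d}$ and $0\le v\le c_1J^{-\beta/d}$, for a small constant $c_1\le1/2$.
The constants in Steps 2--5 do not depend on $c_1$.

Fix the amplitude of the rougher function at $h=c_1J^{-a}$.
Let the other amplitude be $z\in[0,z_0]$, where $z_0=c_1J^{-b}\le h$.
Call the resulting law $P_{\lambda,z}$. On cube $i$, its density is
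\[
 1+\lambda_i(h\xi+z\chi),\qquad \{\xi,\chi\}=\{(1-A)g_i(X),\ AYg_i(X)\}.
\]
Under $Q$ conditioned on that cube, $(\xi,\chi)$ has the same law as $-(\xi,\chi)$.
Also $|\chi|\le1$ and $|h\xi+z\chi|\le h$.
The target is zero at $z=0$, and equals $\Psi=\frac12hz_0\int g^2$ at $z=z_0$.

Fix an estimator and its seed.
Let observations arrive as a Poisson process of rate one on $[0,2n]$, and run the estimator on the first $n$ of them.
Include the number of processed observations in the state, which then has $M'\lesssim M$ bits.
Let $\Phi$ indicate that $n$ observations were processed and the output exceeded $\Psi/2$.
For uniform $\lambda$, put $G(z)=\E_\lambda\E_{P_{\lambda,z}}\Phi$. We will show that
\begin{equation}\label{eq:derivative}
 |G'(z)|\lesssim\sqrt{\frac{n\Mhi}J}\,\min\Bigl(1,h\sqrt{\frac nJ}\Bigr)+n^{-10},\qquad 0\le z\le z_0 .
\end{equation}

\textbf{Step 2: Likelihood ratios.}
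For a time interval $I$ and a cube $i$, define
\[
 W_{I,i}=\prod_k\bigl(1+\lambda_i(h\xi_k+z\chi_k)\bigr),\qquad
 \dot W_{I,i}=\partial_zW_{I,i},\qquad B_{I,i}=\sum_k\chi_k .
\]
The index $k$ runs over the arrivals in that interval and cube.
Given $\lambda$, disjoint pairs $(I,i)$ carry independent data, and $W_{I,i}$ is the likelihood ratio of one pair relative to the reference process.

Let $q=\lceil20\log n\rceil$ and $\tau_I=|I|/J$.
Suppose that $qh^2(\tau_I+q)\le c_2$, where $c_2$ is a small absolute constant.
We claim that, under the reference process, each $\zeta\in\{(W_{I,i}-1)/h,\ \dot W_{I,i},\ B_{I,i}\}$ is centered, and
\begin{equation}\label{eq:mom}
 \|\zeta\|_2^2\lesssim\tau_I,\qquad \|\zeta\|_q^2\lesssim q(\tau_I+q),\qquad
 \|\dot W_{I,i}-\lambda_iB_{I,i}\|_2^2\lesssim h^2\tau_I^2 .
\end{equation}

To see this, multiply each $(\xi_k,\chi_k)$ by an independent fair sign, which does not change the joint law.
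Condition on everything except these signs, including the count $N\sim\mathrm{Poisson}(\tau_I)$.
Each $\zeta$ is then a multilinear polynomial in the signs, with no constant term.
Its coefficients of degree $j$ are at most $jh^{j-1}\le(2h)^{j-1}$ in absolute value.
Since $\E\binom Nj=\tau_I^j/j!$,
\[
 \E\zeta^2\le\sum_{j\ge1}\frac{\tau_I^j}{j!}(4h^2)^{j-1}\lesssim\tau_I .
\]
For $\dot W_{I,i}-\lambda_iB_{I,i}$, the sum starts at $j=2$, which gives the third bound.

Bonami's inequality \cite[Ch.~9]{odonnell} states that a multilinear polynomial in fair signs, with coefficients $\gamma_E$ indexed by subsets $E$, has squared $L^q$ norm at most $\sum_E(q-1)^{|E|}\gamma_E^2$.
Here that sum is at most $qNe^{4qh^2N}$. Consequently,
\[
 \|\zeta\|_q^2\le q\,\|N\|_q\,\|e^{4qh^2N}\|_q
 \lesssim q(\tau_I+q)\exp\bigl(\tau_I(e^{4q^2h^2}-1)/q\bigr)\lesssim q(\tau_I+q).
\]
This proves \eqref{eq:mom}.

\textbf{Step 3: Pure-noise cubes.}
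Let $\tau_*=c_2/(2qh^2)$.
Divide $[0,2n]$ into $K=\lceil2n/(J\tau_*)\rceil$ equal \emph{blocks}, and put $\tau=2n/(JK)$. Then
\[
 \min(2n/J,\tau_*/2)\le\tau\le\min(2n/J,\tau_*).
\]
By \eqref{eq:range}, $\tau\ge n^c$.
In particular $\tau\ge q$, and \eqref{eq:mom} applies to every block and its subintervals.
For small $c_2$, Markov's inequality shows that $W_{I,i}<1/2$ has reference probability at most $(2\|W_{I,i}-1\|_q)^q\le e^{-q}\le n^{-20}$.

We now use a Doeblin-type splitting.
Independently of $\lambda$, draw independent fair bits $\kappa_{I,i}$, one for each block and cube.
Given $\lambda$ and these bits, generate the data of the pairs independently as follows.
If $\kappa_{I,i}=1$, use the reference process.
If $\kappa_{I,i}=0$, use the law whose density relative to it is proportional to $(2W_{I,i}-1)_+$.

The normalizing constant is $1+\delta$, where $\delta=\E_Q(1-2W_{I,i})_+\le n^{-20}$.
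Averaged over $\kappa_{I,i}$, the new density is $\frac12+\frac{(2W_{I,i}-1)_+}{2(1+\delta)}$.
Its $L^1$ distance from $W_{I,i}$ is at most $\delta$.

Differentiate $G$ by the product rule; exponential moments of the Poisson counts justify this.
The term for $(I,i)$ integrates $\Phi\dot W_{I,i}$ with that pair under the reference law and all other pairs under their true laws.
Replace the laws of the other pairs by the new ones.
There are $KJ\le2n$ pairs, and $\E_Q|\dot W_{I,i}|\lesssim\sqrt n$, so the total error is $O(n^{-10})$. We obtain
\begin{equation}\label{eq:mask}
 G'(z)=2\,\E\Bigl[\Phi\sum_{I,i}\kappa_{I,i}\dot W_{I,i}\Bigr]+O(n^{-10}).
\end{equation}
Here, and in Steps 4 and 5, expectations refer to the new model.

Let $\mathcal E$ consist of $\lambda$, all the bits $\kappa$, and the data of the pairs with $\kappa=0$.
Given $\mathcal E$, the remaining data are reference Poisson processes, independent across cubes and disjoint time intervals.
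Lemma~\ref{lem:chain} therefore applies conditionally on $\mathcal E$, for any partition of time into intervals.
The data contained in $\mathcal E$ are absorbed into the maps $F_j$.
Note that $\Phi\in\{0,1\}$ is a function of the last state.

\textbf{Step 4: Interactions within a block.}
If an interval $I$ has halves $I^-$ and $I^+$, then in each cube
\[
 \dot W_I=\dot W_{I^-}+\dot W_{I^+}+\dot W_{I^-}(W_{I^+}-1)+(W_{I^-}-1)\dot W_{I^+}.
\]
Bisect all blocks repeatedly until the intervals have length $t_0\le1$.
This takes $O(\log n)$ generations, and each subinterval inherits the bits $\kappa$ of its block.
Since $B$ is additive, $\sum_{I,i}\kappa_{I,i}(\dot W_{I,i}-\lambda_iB_{I,i})$ splits into two sums of cross terms per generation and a sum over the final intervals.

The terms of the final sum are conditionally independent and centered.
By \eqref{eq:mom}, its second moment is at most $C(n/t_0)Jh^2(t_0/J)^2\lesssim nh^2/J$.

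Consider a generation whose halves have length $t$.
Each of its two sums has the form $h\sum_{j=1}^{n/t}\zeta_{2j-1}^T\zeta_{2j}$.
In each product, one vector has coordinates $\kappa\dot W$ and the other has coordinates $\kappa(W-1)/h$, on adjacent intervals.
Condition on $\mathcal E$ and on the states at all multiples of $t$.
By Lemma~\ref{lem:chain}, the conditional mean of the sum is $h\sum_j\bar\zeta_{2j-1}^T\bar\zeta_{2j}$, and these terms are martingale differences given $\mathcal E$.
Using the covariance bound for the later vector and the trace bound for the earlier one,
\[
 \E\bigl[(\bar\zeta_{2j-1}^T\bar\zeta_{2j})^2\mid\mathcal E\bigr]
 \lesssim\frac tJ\,\E\bigl[\|\bar\zeta_{2j-1}\|^2\mid\mathcal E\bigr]
 \lesssim\frac tJ\,q\Bigl(\frac tJ+q\Bigr)M'.
\]
By Cauchy--Schwarz, this generation contributes at most $Ch\sqrt{nM'/J}\sqrt{q(t/J+q)}$ to the expectation against $\Phi$.
The values of $t/J$ decrease geometrically from $\tau/2$, and $q\log n\le\sqrt{q\tau}$ for large $n$. Summing gives
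\begin{equation}\label{eq:inter}
 \Bigl|\E\Bigl[\Phi\sum_{I,i}\kappa_{I,i}(\dot W_{I,i}-\lambda_iB_{I,i})\Bigr]\Bigr|
 \lesssim h\sqrt\tau\,\sqrt{\frac{qnM'}J}.
\end{equation}

\textbf{Step 5: The linear term.}
For each block, let $\zeta_I=(\kappa_{I,i}B_{I,i})_{i\le J}$. We must bound $\E[\Phi\sum_I\lambda^T\zeta_I]$.

If $K=1$, this expectation is zero.
Indeed, given the bits $\kappa$ and all the data, the signs $\lambda_i$ with $\kappa_{I,i}=1$ are still fair.

For general $K$, apply Lemma~\ref{lem:chain} to the partition into blocks, conditionally on $\mathcal E$.
Orthogonality of the martingale differences gives
\begin{equation}\label{eq:linear}
 \Bigl|\E\Bigl[\Phi\sum_I\lambda^T\zeta_I\Bigr]\Bigr|^2\le\sum_I\E\max_x\lambda^T\Sigma_I(x)\lambda ,
\end{equation}
where the maximum is over entering states.
Since $\E_QB_{I,i}^2\le\tau$, we have $\Sigma_I(x)\preceq\tau I$. Also $\Tr\Sigma_I(x)\le Cq\tau M'$.

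Let $\mathcal E_I$ consist of the bits $\kappa_{I,i}$ of block $I$ and the data of its cubes with $\kappa_{I,i}=0$.
Each $\Sigma_I(x)$ depends on $\mathcal E$ only through $\mathcal E_I$, and is supported on the coordinates with $\kappa_{I,i}=1$.
Given $\mathcal E_I$, the signs on those coordinates are independent and fair.
Let $\Gamma$ be an independent standard Gaussian vector, and write $\Sigma=\Sigma_I(x)$. Then
\begin{align*}
 \E\bigl[e^{\lambda^T\Sigma\lambda/(4\tau)}\mid\mathcal E_I\bigr]
 &=\E\bigl[e^{\lambda^T\Sigma^{1/2}\Gamma/\sqrt{2\tau}}\mid\mathcal E_I\bigr]
 \le\E\bigl[e^{\Gamma^T\Sigma\Gamma/(4\tau)}\mid\mathcal E_I\bigr]\\
 &=\det\bigl(I-\Sigma/(2\tau)\bigr)^{-1/2}\le e^{\Tr\Sigma/(2\tau)}\le e^{CqM'}.
\end{align*}
Sum over the at most $2^{M'}$ states and apply Jensen's inequality.
This gives $\E\max_x\lambda^T\Sigma_I(x)\lambda\lesssim q\tau M'$.
Since $K\tau=2n/J$, the right side of \eqref{eq:linear} is $O(qnM'/J)$.

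\textbf{Step 6: Conclusion.}
Combining \eqref{eq:mask}, \eqref{eq:inter}, and Step 5,
\[
 |G'(z)|\lesssim\sqrt{\frac{qnM'}J}\,\bigl(h\sqrt\tau+\mathbf 1\{K>1\}\bigr)+n^{-10}.
\]
The upper bound on $\tau$ gives $h\sqrt\tau\lesssim\min(1,h\sqrt{n/J})$.
If $K>1$, then $2n/J>\tau_*$, and hence $1\lesssim\sqrt q\min(1,h\sqrt{n/J})$.
As $q^2M'\lesssim\Mhi$, this proves \eqref{eq:derivative}.

Integrating over $[0,z_0]$,
\[
 |G(z_0)-G(0)|\le Cc_1\min\Bigl\{\frac{\sqrt{n\Mhi}}{J^{1/2+b}},\ \frac{n\sqrt{\Mhi}}{J^{1+s}}\Bigr\}+o(1).
\]
The minimum is at most one because $J\ge J_*$.
Choose $c_1$ so that the right side is at most $1/4$.
This bound holds for every seed, so it also holds after averaging over the seed.

The probability of fewer than $n$ arrivals tends to zero.
In the original experiment with $n$ observations, we therefore have
\[
 \E_\lambda P_{\lambda,0}(\tilde\psi>\Psi/2)+\E_\lambda P_{\lambda,z_0}(\tilde\psi\le\Psi/2)\ge\tfrac34-o(1).
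\]
Thus, under some law in $\mathcal P$, the error is at least $\Psi/2$ with probability at least $1/3$.
Finally, $\Psi\gtrsim J_*^{-s}\gtrsim\rho(n,\Mhi)$. \qed

\begin{thebibliography}{99}
\bibitem{rrz} J. M. Robins, A. Rotnitzky, and L. P. Zhao, ``Estimation of regression coefficients when some regressors are not always observed,'' \emph{J. Amer. Statist. Assoc.}, vol. 89, 1994.
\bibitem{hahn} J. Hahn, ``On the role of the propensity score in efficient semiparametric estimation of average treatment effects,'' \emph{Econometrica}, vol. 66, 1998.
\bibitem{hoif} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, ``Higher order influence functions and minimax estimation of nonlinear functionals,'' \emph{IMS Collections}, vol. 2, 2008, arXiv:0805.3040.
\bibitem{ehoif} L. Liu, R. Mukherjee, W. K. Newey, and J. M. Robins, ``Semiparametric efficient empirical higher order influence function estimators,'' arXiv:1705.07577.
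\bibitem{robins09} J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, ``Semiparametric minimax rates,'' \emph{Electron. J. Statist.}, vol. 3, 2009.
\bibitem{kzds} S. T. Kong, S. Zeng, T. T. Doan, and R. Srikant, ``Nonasymptotic CLT and error bounds for linear two-time-scale stochastic approximation,'' arXiv:2502.09884, 2025.
\bibitem{mp} A. Mokkadem and M. Pelletier, ``Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms,'' \emph{Ann. Appl. Probab.}, vol. 16, 2006.
\bibitem{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins, ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics J.}, vol. 21, 2018.
\bibitem{liuli} L. Liu and C. Li, ``New $\sqrt n$-consistent, numerically stable higher-order influence function estimators,'' arXiv:2302.08097, 2023.
\bibitem{zlz} Y. Zhang, L. Liu, and Z. Zhang, ``Higher-order debiased estimators for general treatment models,'' arXiv:2606.01706, 2026.
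\bibitem{kennedy} E. H. Kennedy, ``Semiparametric doubly robust targeted double machine learning: a review,'' arXiv:2203.06469, 2022.
\bibitem{nr} W. K. Newey and J. M. Robins, ``Cross-fitting and fast remainder rates for semiparametric estimation,'' arXiv:1801.09138, 2018.
\bibitem{vdll} M. J. van der Laan and S. D. Lendle, ``Online targeted learning,'' U.C. Berkeley Division of Biostatistics Working Paper, 2014.
\bibitem{pj} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol. 30, 1992.
\bibitem{bm} F. Bach and E. Moulines, ``Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$,'' in \emph{NeurIPS}, 2013.
\bibitem{ks} S. T. Kong and R. Srikant, ``Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation,'' arXiv:2602.02445, 2026.
\bibitem{bmns} B. Butyrin, E. Moulines, A. Naumov, and S. Samsonov, ``Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation,'' arXiv:2611.15442, 2026.
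\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, 2008.
\bibitem{zs} T. Zhang and N. Simon, ``A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{ql} M. Quan and Z. Lin, ``Optimal one-pass nonparametric estimation under memory constraint,'' \emph{J. Amer. Statist. Assoc.}, vol. 119, 2024.
\bibitem{cmvw} M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff, ``Stochastic streams: Sample complexity vs.\ space complexity,'' in \emph{ESA}, 2016.
\bibitem{dgkr} I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao, ``Communication and memory efficient testing of discrete distributions,'' in \emph{COLT}, 2019.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{STOC}, 2019.
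\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{goldstein} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol. 38, 2010.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
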